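# Leave-one-out cross-validation does not penalize value or concordance maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment regime fitted by maximizing an estimated value or concordance function looks better on the sample than it is. Cross-validation is the usual way to correct this without choosing a penalty, and for smooth likelihoods its leave-one-out form is equivalent to Akaike's criterion. We show that for value and concordance it is instead equivalent to using no penalty. For any class of regimes of VC dimension $v$, any covariates and noisy outcomes, the leave-one-out value is within $O_p(v^2\log^2 n/n)$ of the apparent value. This is sharp up to logarithms, and it also applies to classification by empirical risk minimization. For regular linear regimes, $K$-fold cross-validation selects every irrelevant variable with probability tending to one whenever $K\to\infty$. Leave-pair-out concordance fails in the same way, although the estimator is root-$n$ normal. The main tool is a Littlewood–Offord inequality for near-maximizers over VC classes.

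## 1. Introduction

A treatment regime assigns a treatment to each patient from baseline covariates. Regimes are often estimated by maximizing an empirical value function (Zhang et al. (2012)) or concordance function (Fan et al. (2017)). Either maximum increases when covariates are added, so it must be corrected before models are compared. Shi, Song and Lu (2021), henceforth SSL, subtract a penalty $\kappa_n$ per variable. In fixed dimension, their criteria are consistent with $n^{1/3}\ll\kappa_n\ll n$ for the value, and with $\kappa_n=\log n$ for the concordance. These choices require knowledge of convergence rates, and they exclude nonregular problems.

Cross-validation appears to need no such knowledge. Its leave-one-out form is unbiased for the performance of the fit on $n-1$ patients, so it contains the right penalty on average. It is equivalent to Akaike's criterion for smooth likelihoods (Stone (1977)) and is asymptotically optimal for least squares (Li (1987), Shao (1997)). Iyengar, Lam and Wang (2023) extend the equivalence to smooth decision problems. In least-squares density estimation, more folds reduce the variance of the criterion (Arlot and Lerasle (2016)). One would therefore expect cross-validation to give tuning-free, Akaike-type versions of the two criteria of SSL.

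Much less is known for discontinuous objectives. For empirical risk minimization, Kearns and Ron (1999) bound the leave-one-out correction by roughly $\sqrt{v/n}$, which is the worst-case size of the bias to be removed. Kohavi (1995) observed that leave-one-out can fail for a majority vote, and Breiman (1996) found it unreliable for unstable procedures in simulations. Mbakop and Tabord-Meehan (2021) justify a single holdout sample for treatment choice, and Huang (2026) studies risk estimation under cube-root asymptotics. To our knowledge, the typical size of the leave-one-out correction over a general class has not been determined.

This paper makes three contributions.

First, for every VC class we prove a sharp tail bound on the penalty implied by leave-one-out. The penalty is typically polylogarithmic in $n$, even when its mean is of order $n^{1/3}$ or $n^{1/2}$. Unbiasedness is carried by rare samples in which two distant regimes nearly tie. Consequently, for any collection of models, leave-one-out essentially returns the unpenalized maximizer over their union.

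Second, for regular linear regimes we show that the $K$-fold penalty is negligible if and only if $K\to\infty$. In that case the full model is selected with probability tending to one.

Third, we prove the same failure for the concordance function. Thus a quadratic expansion and asymptotic normality do not suffice for Stone's equivalence.

Section 2 defines the criteria and Section 3 states the main results. Section 4 presents two technical results, Section 5 is a discussion, and Section 6 contains the proofs.

## 2. Cross-validated value and concordance

### 2.1. Model setup and notation

Let $(Y_i,A_i,X_i)$, $i\le n$, be i.i.d. outcomes, binary treatments and covariates, with known propensity score $\pi$. Put
$$W_i=\frac{Y_i\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}}.$$
Under the usual causal assumptions, $E(W\mid X)$ is the treatment contrast. Up to terms free of the regime $d$, its value and empirical value are
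$$V(d)=E\{Wd(X)\},\qquad \widehat V(d)=n^{-1}\sum_iW_id(X_i).$$

Let $\mathcal D$ be a countable class of regimes with VC dimension at most $v\ge1$ and a fixed enumeration. The *fit* over a subclass is its first maximizer of the empirical value. For linear regimes we use rational coefficients, which loses no assignment pattern on a finite sample.

The results on the value assume noisy outcomes, scaled as follows.

**(C1)** $|W|\le1$, and almost surely $\operatorname{Var}(W\mid X)$, $\Pr(W\ge0\mid X)$ and $\Pr(W\le0\mid X)$ are all at least $c_0>0$.

Binary classification is the case $W\in\{-1,1\}$. Constants $c,C>0$ depend only on the constants in the assumptions, and also on the number $p$ of covariates when it is fixed. We take $n\ge3$.

### 2.2. The criteria

Split the sample uniformly at random into folds $S_1,\dots,S_K$ whose sizes differ by at most one, where $2\le K\le n$. Let $\hat d$ be the fit on all patients and $\hat d^{(k)}$ the fit without $S_k$. Define
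$$\mathrm{CV}_K=\frac1n\sum_k\sum_{i\in S_k}W_i\hat d^{(k)}(X_i),\qquad \Pi_K=n\{\widehat V(\hat d)-\mathrm{CV}_K\}.$$
Thus $n\mathrm{CV}_K$ is a value information criterion with data-driven penalty $\Pi_K$. Leave-one-out is $K=n$.

Each fold contributes a nonnegative amount to $\Pi_K$. Indeed, $\hat d$ does at least as well as $\hat d^{(k)}$ on the whole sample, and no better outside $S_k$.

For scores $s_\gamma$, the empirical concordance is
$$\widehat C(\gamma)=\frac1{n(n-1)}\sum_{i\ne j}(W_i-W_j)\,\mathbb I\{s_\gamma(X_i)>s_\gamma(X_j)\},$$
with mean $C(\gamma)$. Let $\hat\gamma$ be any maximizer. Let $\hat\gamma^{(ij)}$ be any maximizer after deleting patients $i$ and $j$, where $i=j$ is allowed. The leave-pair-out criterion $\mathrm{CV}^C$ (cf. Airola et al. (2011)) uses $\hat\gamma^{(ij)}$ in the $(i,j)$ term of $\widehat C$.

## 3. Failure of model selection

### 3.1. Value and concordance in the fixed-$p$ case

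Let $p\ge2$ and $Z=(1,X^2,\dots,X^p)^T$. Write the best linear regime as $\mathbb I(U>0)$, where $U=X^1+\gamma_0^TZ$. Put $s_\gamma=U+\gamma^TZ$ and $d_\gamma=\mathbb I(s_\gamma>0)$.

**(C2)** $Z$ is bounded. For $u$ near zero, $(W,U,Z)$ has a density $q$ with respect to $du\times\nu(dw,dz)$. The function $\sqrt q$ is absolutely continuous in $u$, and $\int\{q+(\partial_u\sqrt q)^2\}\,d\nu\le C$ for these $u$.

**(C3)** For $\gamma,\gamma'$ in a ball around zero,
$$c\|\gamma\|^2\le V(d_0)-V(d_\gamma)\le C\|\gamma\|^2,\qquad \Pr(d_\gamma\ne d_{\gamma'})\ge c\|\gamma-\gamma'\|.$$
A linear regime whose coefficients are not a positive multiple of those of such a $d_\gamma$ has value at most $V(d_0)-c$.

These are cube-root conditions of the kind used by Kim and Pollard (1990) and SSL.

**Theorem 3.1.** *Assume (C1)–(C3), and let $\mathcal D$ be the class of all linear regimes.*

*(i) For large $n$ and every $K$, $E\Pi_K\ge cn^{1/3}$.*

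*(ii) $\Pi_K=o_p(n^{1/3})$ if and only if $K\to\infty$.*

*(iii) Let $\widehat{\mathcal M}$ maximize $\mathrm{CV}_K$ over all subsets of covariates. If $K\to\infty$, then $\Pr(\widehat{\mathcal M}=\{1,\dots,p\})\to1$.*

For the concordance, drop the constant from $Z$ and replace (C1)–(C3) by the following conditions.

**(C4)** $Z$ is bounded with nonsingular covariance. The density of $U$ given $Z$ is uniformly bounded and Lipschitz. The density of $U_1-U_2$ at zero, given $(Z_1,Z_2)$, is at least $c$. Moreover, $W=W^\circ+\sigma\varepsilon$, where $W^\circ$ is subexponential, $c\le|\sigma|\le C$, and $\varepsilon\sim N(0,1)$ is independent of $(X,W^\circ,\sigma)$.

**(C5)** $C(\gamma)$ has a well-separated maximum at zero. Uniformly over shrinking neighborhoods of zero,
$$\widehat C(\gamma)-\widehat C(0)=n^{-1/2}\gamma^T\zeta_n-\tfrac12\gamma^T\Omega\gamma+o_p(\|\gamma\|^2+n^{-1}),$$
where $\zeta_n\Rightarrow N(0,\Sigma)$ and $\Omega,\Sigma$ are positive definite.

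Condition (C4) covers normal errors in $Y$. Condition (C5) is the standard expansion for rank estimators (Sherman (1993), Fan et al. (2017)). Stone's argument applied to it would predict the penalty $\operatorname{tr}(\Omega^{-1}\Sigma)>0$.

**Theorem 3.2.** *Under (C4) and (C5),*
$$\Pr\Big(\max_{i,j}\|\hat\gamma^{(ij)}-\hat\gamma\|\le2n^{-9/8}\Big)\to1,\qquad n\{\widehat C(\hat\gamma)-\mathrm{CV}^C\}=o_p(1).$$
*Among the models containing all relevant covariates, $\mathrm{CV}^C$ selects the full model with probability tending to one.*

In particular, the jackknife variance estimate of $\hat\gamma$ is $O_p(n^{-5/4})$, although its asymptotic variance has order $n^{-1}$.

### 3.2. Arbitrary classes and the ultrahigh dimension

From now on only (C1) is assumed. Nonregular and misspecified problems are included. Let $\hat d$ be the fit over $\mathcal D$, and let $\Pi_K^*$ be the supremum of $\Pi_K$ over all subclasses containing $\hat d$. The next two theorems hold conditionally on $X_1,\dots,X_n$.

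**Theorem 3.3.** *For every $t\ge1$,*
$$\Pr(\Pi_n^*>t)\le\frac{Cv\log(e+n/t)}{\sqrt t}.$$

**Theorem 3.4.** *(i) If $0<\delta<1$ and $K\ge Cv^3\delta^{-2}\log^5n$, then $\Pi_K^*\le Cv^4\delta^{-2}\log^6n$ with probability at least $1-\delta$.*

*(ii) Fix $v$ and $a>0$. Suppose that all regimes agree outside a set of at most $N$ patients, where $\sqrt n\le N\le n$. If $K\to\infty$ and $K\le\log^6n$, then $\Pr(\Pi_K^*\le\sqrt N K^{-a})\to1$.*

**Corollary 3.5.** *Let $\mathcal D$ be the union of any collection of models, and let $\tilde d$ be the fit in a model chosen by leave-one-out. With probability at least $1-\delta$,*
$$n\{\widehat V(\hat d)-\widehat V(\tilde d)\}\le C(v\delta^{-1}\log n)^2,$$
*and $\tilde d$ and $\hat d$ treat at most $C(v\delta^{-1}\log n)^6$ of the $n$ patients differently.*

For linear regimes using at most $s$ of $p$ covariates, $v=O(s\log p)$. The corollary therefore covers best-subset search with $p\gg n$.

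**Remark 3.6 (Sharpness).** Take $v$ strata of $m=n/v$ patients, all $2^v$ stratum-wise regimes, and fair signs $W_i$. Resolve ties in favor of treatment 0. A stratum contributes $\lceil m/2\rceil$ to $\Pi_n$ if its sum is 0 or 1, and contributes nothing otherwise. Hence
$$\Pi_n=\lceil m/2\rceil\,\mathrm{Bin}(v,q_m),\qquad q_m\asymp m^{-1/2}.$$
At $t=m/3$, this matches Theorem 3.3 up to the logarithm.

Here $E\Pi_n\asymp\sqrt{nv}$. The ratio $\Pi_n/E\Pi_n$ tends in probability to 0 if $v\ll n^{1/3}$, and to 1 if $v\gg n^{1/3}$. Theorem 3.3 gives $\Pi_n=o_p(\sqrt{nv})$ for every class with $v\ll n^{1/3}/\log^{4/3}n$, so this range is also sharp up to logarithms.

## 4. Some technical results

Let $W_1,\dots,W_n$ be independent, each satisfying (C1) without the conditioning. Let $\mathcal F\subset\{0,1\}^n$ be totally ordered, with VC dimension at most $v$. Suppose its members agree outside at most $N$ coordinates. Write $|f-h|$ for the Hamming distance, and put
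$$H(L)=v\log(e+N/L).$$
The *winner* $\hat f$ is the first maximizer of the score $\langle W,f\rangle$. A *$g$-rival* is a member of $\mathcal F$ whose score is within $g$ of the winning score.

**Theorem 4.1.** *For $g\ge1$ and $t>0$,*
$$\Pr(\text{some $g$-rival $h$ has }|h-\hat f|>t)\le CgH(t)/\sqrt t.$$

For two-element classes this is, up to the logarithm, the Littlewood–Offord bound (Erdős (1945)). The isolation lemmas of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006) have bounds that grow with the number of coordinates. Here that number enters only through a logarithm.

**Lemma 4.2.** *Let $\hat f^{(i)}$ be the winner after $W_i$ is set to zero. For $L\ge1$,*
$$E\,\#\{i:0<|\hat f^{(i)}-\hat f|\le L\}\le C\sqrt L\,H(L).$$
*This remains true if some of the $W_i$ are identically zero.*

## 5. Discussion

For exact value or concordance maximizers, an explicit penalty such as that of SSL cannot be replaced by leave-one-out validation. With a bounded number of folds, the value penalty keeps the order $n^{1/3}$ with positive probability. We do not claim that this gives consistent selection.

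The results do not cover maximizers of smooth surrogates. We do not know whether the power $v^3$ in Theorem 3.4 is optimal. Theorem 3.2 uses a normal error component, and it does not locate the number of folds at which the concordance penalty collapses.

## 6. Proofs

We use three standard facts (Haussler (1995), van der Vaart and Wellner (1996)).

* **(F1)** For $L\ge1/2$, $\mathcal F$ has an $L$-net of log-cardinality at most $CH(L)$.
* **(F2)** Let $\eta_i$ be independent, centered and bounded by a constant. Over any class of VC dimension $O(v)$ whose sets $B$ consist of at most $L$ of the $N$ coordinates, $E\sup_B|\sum_{i\in B}\eta_i|\le C\sqrt{LH(L)}$.
* **(F3)** For i.i.d. points, a class of bounded VC dimension and $x\ge\log n$, with probability at least $1-e^{-x}$ every set $B$ in the class contains $nP(B)+O(\sqrt{nP(B)x}+x)$ points.

### 6.1. A local centering

Fix $L\ge1$ and an $L$-net $\mathcal N$ as in (F1). Write $H=H(L)$ and $\xi=W-EW$. Define
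$$\varphi(f)=-L\log\sum_{z\in\mathcal N}e^{-|f-z|/L},\qquad w_f(z)=e^{\{\varphi(f)-|f-z|\}/L},\qquad u(f)=\sum_zw_f(z)(f-z).$$
This is a smooth analogue of the random metric partitions of Calinescu, Karloff and Rabani (2005). The function $\varphi$ is 1-Lipschitz and $w_f$ is a probability distribution. The coordinate $u_i(f)$ has the sign of $2f_i-1$, and $|u_i(f)|=w_f\{z:z_i\ne f_i\}$.

Since $|f-z|=\varphi(f)-L\log w_f(z)$ and $\varphi(f)\le L$,
$$\|u(f)\|_1=\sum_zw_f(z)|f-z|\le L+L\log|\mathcal N|\le CLH.\tag{6.1}$$

Let $f'$ be a net point nearest to $f$. By (F2), $E\max_f\langle\xi,f-f'\rangle\le C\sqrt{LH}$. By Hoeffding's inequality, all pairs of net points satisfy $|\langle\xi,z'-z\rangle|\le\Lambda|z'-z|^{1/2}$ for a variable $\Lambda$ with $E\Lambda\le C\sqrt H$. Jensen's inequality and (6.1) give $\sum_zw_f(z)|f'-z|^{1/2}\le C\sqrt{LH}$. Therefore
$$E\max_f\langle\xi,u(f)\rangle\le C\sqrt L\,H.\tag{6.2}$$

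Now let $|f-h|\le L$. Then $w_h\ge e^{-2}w_f$, so
$$|u_i(f)|+|u_i(h)|\ge1/8\quad\text{whenever }f_i\ne h_i.\tag{6.3}$$

Put $m(f,h)=\sum_{i:f_i\ne h_i}|u_i(f)|$. This is the $w_f$-mean of $m_z=\#\{i:f_i\ne h_i,\ f_i\ne z_i\}\le L$. We have $|h-z|-|f-z|=|f-h|-2m_z$, and $e^{2x}\le1+7x$ on $[0,1]$. Thus
$$\varphi(h)-\varphi(f)=|f-h|-L\log\sum_zw_f(z)e^{2m_z/L}\ge|f-h|-7m(f,h).\tag{6.4}$$

### 6.2. Proof of Theorem 4.1

For a deterministic function $a$ on $\mathcal F$, let $f_a$ be the winner for the score $\langle W,f\rangle+a(f)$. In particular, $f_0=\hat f$.

*Step 1.* We show that, for every $a$, with rivals defined by this score,
$$\Pr\{\text{some $g$-rival $h$ has }|h-f_a|\le L,\ m(f_a,h)\ge L/32\}\le CgH/\sqrt L.\tag{6.5}$$
We may assume that $gH/\sqrt L$ is small. Then $\tau=1024g/(c_0L)\le1/4$.

For each $f$, construct a vector $W^f$ as follows. Draw an independent copy $W'$ of $W$. Independently for each $i$, replace $W_i$ by $W_i'$ with probability $\tau\{u_i(f)(W_i-W_i')\}_+$. Subtracting outgoing from incoming mass shows that $W^f$ has density $\prod_i\{1-\tau u_i(f)\xi_i\}$ with respect to the law of $W$.

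Every replacement is unfavorable to $f$:
$$\langle W-W^f,f-h\rangle=\sum_{i:f_i\ne h_i}|W_i-W_i^f|\ge0.\tag{6.6}$$
So if $f$ wins at $W^f$, it also wins at $W$. It follows that
$$\begin{aligned}
Q&:=\sum_f\Pr(f\text{ wins at }W\text{ but not at }W^f)=1-E\prod_i\{1-\tau u_i(f_a)\xi_i\}\\
&\le\tau E\langle\xi,u(f_a)\rangle+4\tau^2E\|u(f_a)\|_1\le CgH/\sqrt L.
\end{aligned}$$
Here we used $1-x\le-\log x$, the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and (6.1)–(6.2).

Given $W$, the mean of (6.6) is $\tau\sum_{i:f_i\ne h_i}|u_i(f)|\,y_i^{f_i}$, where
$$y_i^1=E\{(W_i-W_i')_+^2\mid W_i\},\qquad y_i^0=E\{(W_i'-W_i)_+^2\mid W_i\}.$$
Both variables have expectation $\operatorname{Var}(W_i)\ge c_0$. The last sum is the $w_f$-average of
$$\sum_{i:f_i=1,\,h_i=z_i=0}y_i^1+\sum_{i:f_i=0,\,h_i=z_i=1}y_i^0.$$
By (F2) and Markov's inequality, outside an event of probability $C\sqrt{H/L}$ this average is at least $c_0m(f,h)-c_0L/64$, simultaneously for all $|f-h|\le L$.

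Suppose that this holds and that the event in (6.5) occurs. With $f=f_a$, the sum (6.6) then has conditional mean at least $16g$. Its terms are conditionally independent and lie in $[0,2]$. By Chebyshev's inequality it exceeds $g$ with probability at least $1/2$, and then $h$ overtakes $f$. The probability in (6.5) is therefore at most $2Q+C\sqrt{H/L}$, as required.

*Step 2.* Let $0\le a\le g$. Each of $f_0,f_a$ is a $g$-rival for the score that the other maximizes. If $L/2<|f_0-f_a|\le L$, then (6.3) shows that $m(f_0,f_a)$ or $m(f_a,f_0)$ is at least $L/32$. Summing (6.5) over $L=2t,4t,\dots$ gives
$$\Pr(|f_a-f_0|>t)\le CgH(t)/\sqrt t.\tag{6.7}$$
For $t<1$, this bound and the theorem are trivial.

*Step 3.* Let $h$ be a $g$-rival for the original score with $L/2<|h-f_0|\le L$. The case $m(f_0,h)\ge L/32$ is covered by (6.5). Otherwise, (6.4) gives $L/4\le\varphi(h)-\varphi(f_0)\le L$.

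Consider the four deterministic functions
$$a_k(f)=\frac{8g}L\operatorname{dist}\{\varphi(f)-kL,\ 4L\mathbb Z\},\qquad k=0,1,2,3.$$
They take values in $[0,16g]$ and are $(8g/L)$-Lipschitz. For one $k$, the number $\varphi(f_0)-kL$ lies in $[0,L)$ modulo $4L$. For this $a=a_k$ we have $a(h)-a(f_0)\ge2g$, and hence
$$\langle W,f_a\rangle+a(f_a)\ge\langle W,h\rangle+a(h)\ge\langle W,f_a\rangle+a(f_0)+g.$$
Thus $|f_a-f_0|\ge L/8$. By (6.7), applied to each $a_k$, this has probability at most $CgH/\sqrt L$. Summing over $L=2t,4t,\dots$ completes the proof. ∎

### 6.3. Proof of Lemma 4.2

The argument localizes the covariance representation of optimism (Efron (2004)). Fix all coordinates except $W_i$. Let $f^1$ and $f^0$ be the winners among the members with $f_i=1$ and $f_i=0$. If either group is empty, or if $W_i\equiv0$, then $i$ is not counted and $E\{\xi_iu_i(\hat f)\}=0$.

Otherwise there is an upper half-line $I$, with endpoint $\theta$, such that $\hat f=f^1$ for $W_i\in I$ and $\hat f=f^0$ for $W_i\notin I$. Conditionally,
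$$E\{\xi_iu_i(\hat f)\}=\{|u_i(f^1)|+|u_i(f^0)|\}\operatorname{Cov}\{W_i,\mathbb I(W_i\in I)\}.$$
The covariance equals
$$P(I^c)E(W_i-\theta)_++P(I)E(\theta-W_i)_+\ge\min\{P(I),P(I^c)\}\,c_0/2,$$
because $E|W_i-\theta|\ge E|W_i-W_i'|/2\ge\operatorname{Var}(W_i)/2$.

Let $q_i$ be the conditional probability that $\hat f^{(i)}\ne\hat f$. This is the probability of whichever of $I,I^c$ does not contain zero. The other set has probability at least $c_0$, so the covariance is at least $c_0^2q_i/2$. By (6.3),
$$q_i\,\mathbb I(|f^1-f^0|\le L)\le16c_0^{-2}E\{\xi_iu_i(\hat f)\}.$$
Take expectations, sum over $i$ and apply (6.2). ∎

### 6.4. Proofs of Theorems 3.3 and 3.4 and Corollary 3.5

Condition on the covariates. Let $\mathcal F$ be the assignment patterns of $\mathcal D$, ordered by first appearance in the enumeration. Deleting patients amounts to setting their $W_i$ to zero. If a deletion leaves the winner in $\mathcal F$ unchanged, it leaves the fit unchanged in every subclass containing $\hat d$.

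*Proof of Theorem 3.3.* We have $\Pi_n^*\le\#\{i:\hat f^{(i)}\ne\hat f\}$, and every $\hat f^{(i)}$ is a 1-rival. Theorem 4.1 bounds the probability that one of them is farther than $t$ from $\hat f$. Lemma 4.2 with $L=t$ and Markov's inequality bound the number of the others. ∎

*Proof of Corollary 3.5.* The chosen model has a nonnegative penalty, and its criterion is at least that of a model containing $\hat d$. So $\tilde d$ is a $\Pi_n^*$-rival. Apply Theorem 3.3 and then Theorem 4.1. ∎

*Proof of Theorem 3.4.* We may assume $K\ge4$. For a set $S$ with $|S|\le2n/K$, put
$$R_S(f,h)=\sum_{i\in S}W_i(f_i-h_i)-\frac{|S|}n\langle W,f-h\rangle.$$
If $h$ scores at least as much as $\hat f$ outside $S$, then
$$0\le\langle W,\hat f-h\rangle\le\sum_{i\in S}W_i(\hat f_i-h_i)\le2R_S(\hat f,h).\tag{6.8}$$

Consider $J$ such sets, each uniformly distributed given its size and independent of $W$. Bernstein's inequality holds for sampling without replacement (Hoeffding (1963), Theorem 4). It gives $|R_S(f,h)|\le C(\sqrt{x|f-h|/K}+x)$ except with probability $2e^{-x}$.

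Let $\mathcal N_j$ be a $2^j$-net, with $\mathcal N_{-1}=\mathcal F$. Apply this bound to all pairs in $\mathcal N_{j-1}\cup\mathcal N_j$ at distance at most $3\cdot2^j$, for $2^j\le2N$. Take $x=C\{H(2^j)+\lambda\}$, where $\lambda=\log(J/\delta)$. Summing along chains of nearest net points shows that, with probability at least $1-\delta/3$, all $J$ sets, all $L\ge1$ and all $|f-h|\le L$ satisfy
$$|R_S(f,h)|\le b(L):=C\sqrt{L\{H(L)+\lambda\}/K}+C\{H(1)+\lambda\}\log n.$$

By Theorem 4.1, every $h$ in (6.8) is then within $L_0$ of $\hat f$, except with probability
$$C\sum_{L=2^kL_0\le2N,\ k\ge1}b(L)H(L)/\sqrt L.\tag{6.9}$$
Off these exceptional events, each fold contributes at most $2b(L_0)$ to $\Pi_K^*$.

For (ii), use the $K$ folds, with $\delta=1/K$ and $L_0=NK^{-2a-2}$. For $L\ge L_0$ we have $H(L)=O(\log K)$ and $b(L)=O(\sqrt{L\log K/K})$. So (6.9) is $O(K^{-1/2}\log^{5/2}K)$, and $2Kb(L_0)=o(\sqrt NK^{-a})$.

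For (i), order each fold at random and use all $J=n$ initial segments. Put $H_n=v\log n$ and $L_0=CH_n^4\delta^{-2}\log^2n$. The condition on $K\le n$ implies $\lambda\le C\log n$. It also makes (6.9) at most $\delta/3$ and gives $b(L_0)\le CH_n\log n$.

It remains to count the folds whose deletion changes the winner. Delete each fold one patient at a time. Off the exceptional events, the first change has size at most $L_0$. At each step, the next patient is uniform among at least $n/2$ remaining patients. By Lemma 4.2, that step causes a change of size at most $L_0$ with probability at most $C\sqrt{L_0}H_n/n$.

There are $n$ steps in all. So, except with a further probability $\delta/3$, at most $C\sqrt{L_0}H_n/\delta$ folds contribute. Multiplying by $2b(L_0)$ proves (i). ∎

### 6.5. Proof of Theorem 3.1

Put $r=n^{-1/3}$. Regimes with $\|\gamma\|\le s$ differ from $d_0$ only on $\{|U|\le Cs\}$, which has probability $O(s)$. Theorem 2.14.1 of van der Vaart and Wellner (1996) therefore gives
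$$E\sup_{\|\gamma\|\le s}|(\widehat V-V)(d_\gamma)-(\widehat V-V)(d_0)|\le C\sqrt{s/n}.$$
Apply Markov's inequality on dyadic shells, and the global VC bound outside the ball in (C3). For sample sizes in $[n/2,n]$ and large $R$, this shows that except with probability $C(R^{-3/2}+n^{-1/2})$,
$$\text{every regime within $r^2$ of $\max\widehat V$ is some $d_\gamma$ with }\|\gamma\|\le Rr.\tag{6.10}$$

*Part (i).* Write $\Pi_K=G-\sum_kT_k$, where
$$G=n\{\widehat V(\hat d)-\widehat V(d_0)\}\ge0,\qquad T_k=\sum_{i\in S_k}W_i(\hat d^{(k)}-d_0)(X_i).$$
Given its training sample, $T_k$ has nonpositive mean. For a fixed $\gamma$ with $\|\gamma\|=r$, the sum $n\{\widehat V(d_\gamma)-\widehat V(d_0)\}$ has mean at least $-Cn^{1/3}$ and variance at least $cn^{2/3}$. The central limit theorem gives $\Pr(G\ge n^{1/3})\ge c$, which proves (i).

*Part (ii).* It suffices to argue along subsequences. If $K>\log^6n$, Theorem 3.4(i) gives $\Pi_K=O_p(\log^6n)$.

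If $K\to\infty$ with $K\le\log^6n$, take $R=K$ in (6.10). With probability tending to one, all $K+1$ fits lie in $\{d_\gamma:\|\gamma\|\le Kr\}$, whose members agree outside $N=CKn^{2/3}$ patients. Theorem 3.4(ii) for this subclass, with $a=1$, gives $\Pi_K=O_p(n^{1/3}K^{-1/2})$.

If $K$ is fixed, center $T_k$ given its training sample. Set the result to zero unless $\hat d^{(k)}=d_\gamma$ with $\|\gamma\|\le Rr$, and call it $M_k$. The variable
$$n^{-1/3}\Big\{\min(G,n^{1/3})-\sum_kM_k\Big\}$$
has mean at least $c$ and second moment at most $CK^2R$. By the Cauchy–Schwarz inequality, it exceeds $c/2$ with probability at least $c'/(K^2R)$. It is at most $n^{-1/3}\Pi_K$ except with probability $CKR^{-3/2}+o(1)$. Taking $R$ large shows that $\Pi_K$ is not $o_p(n^{1/3})$.

*Part (iii).* By (ii), there is a sequence $1\le g_n=o(n^{1/3})$ such that the selected regime is a $g_n$-rival with probability tending to one. By (6.10), it uses every relevant covariate. Fix an irrelevant covariate $j$. We use a finite-sample version of the shift argument of Cattaneo et al. (2025).

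Fix $R$ large and $0<\epsilon<1$. For $0\le t\le\epsilon r$, let $E_t$ be the event that some $\gamma$ with $\gamma^j=t$ and $\|\gamma-te_j\|\le Rr$ satisfies
$$n\widehat V(d_\gamma)\ge\sup_{\|\gamma'-te_j\|\le2Rr}n\widehat V(d_{\gamma'})-g_n.$$
Under (6.10), a $g_n$-rival that omits $j$ implies $E_0$.

The event $E_0$ depends only on the observations with $|U|\le s=CRr$, and $E_t$ is the same event for the data $(W,U+tZ^j,Z)$. Map all observations outside this slab to one point. By (C2), the slab contributes at most $Ct^2s$ to the squared Hellinger distance between the two laws. The extra point contributes no more, since both slab probabilities are below $1/2$. Hence
$$|\Pr(E_t)-\Pr(E_0)|\le C\sqrt{nt^2s}\le C\epsilon\sqrt R.$$

Take $t=k\epsilon r/m$ for $k=1,\dots,m$, with $m$ fixed. Under (6.10), two of these events give two $g_n$-rivals whose parameters differ by at least $\epsilon r/m$. By (C3) and (F3), with probability tending to one these regimes disagree on at least $c\epsilon n^{2/3}/m$ patients. Theorem 4.1 for the local class, with $N=O(Rn^{2/3})$, shows that this has probability $o(1)$.

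The $m$ events are thus asymptotically disjoint under (6.10), and
$$\limsup_n\Pr(E_0)\le m^{-1}+C\epsilon\sqrt R+CR^{-3/2}.$$
Let $m\to\infty$, then $\epsilon\to0$, then $R\to\infty$. ∎

### 6.6. Proof of Theorem 3.2

Write $T\prec a$ if $\Pr(|T|>n^\epsilon a)\le n^{-D}$ for all $\epsilon,D>0$ and large $n$, uniformly in the deterministic parameters. Such bounds survive unions over polynomially many events. For polynomially bounded variables they are equivalent to moment bounds, so they also survive averaging.

Put $k_\gamma(x,x')=\operatorname{sign}\{s_\gamma(x)-s_\gamma(x')\}$ and $r_i(\gamma)=\sum_jk_\gamma(X_i,X_j)$. Then
$$G(\gamma):=n(n-1)\widehat C(\gamma)=\langle W,r(\gamma)\rangle.$$
Deleting two patients changes $G$ uniformly by $O_p(n\log n)$. By the uniform law of large numbers and (C5), with probability tending to one all fits lie in $\mathcal B=\{\|\gamma\|\le n^{-1/2}\log n\}$.

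*Step 1: kernels supported on a band.* Let $n^{-2}\le\delta\le1$, and suppose that
$$|\omega(x,x')|\le B\,\mathbb I\{|s_z(x)-s_z(x')|\le C\delta\}.$$
Suppose also that both one-variable expectations of $\omega$ are bounded by $a$. For disjoint index sets $I_1,I_2$, we claim that
$$\sum_{i\in I_1,j\in I_2}\{\omega(X_i,X_j)-E\omega\}\prec Bn\sqrt\delta+n^{3/2}a.\tag{6.11}$$

Let $y(x)=\sum_{j\in I_2}\{\omega(x,X_j)-E\omega(x,X)\}$. Hoeffding's inequality in $L^2(P)$ gives $\|y\|_2\prec B\sqrt{n\delta}$, and (F3) gives $\|y\|_\infty\prec B(n\delta+1)$. Conditionally on $y$, Bernstein's inequality gives $\sum_{i\in I_1}\{y(X_i)-\int y\,dP\}\prec Bn\sqrt\delta$. The two remaining linear terms are $\prec n^{3/2}a$. This proves (6.11).

Averaging over random partitions gives the same bound for the sum over all $i\ne j$. In particular, the band contains $\prec n^2\delta$ pairs.

*Step 2: a direction that favors one location.* Fix $z\in\mathcal B$ and $n^{-9/8}\le\delta\le n^{-3/4}$, and put $h=n\sqrt\delta$. With $e$ ranging over the coordinate vectors and their negatives, define
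$$\chi=\sum_e(k_z-k_{z+\delta e}),\qquad b_i=\sum_j\chi(X_i,X_j).$$
Given both $Z$-values, $\chi$ is an odd function of $s_z(x)-s_z(x')$ supported on a band of width $C\delta$. By (C4), its expectation in either argument is $O(\delta^2)$. This remains true after multiplication by a bounded function that is Lipschitz in $U$.

For $\gamma\in2\mathcal B$, put $\rho=\|\gamma-z\|$ and $\Delta=k_z-k_\gamma$. Both $\chi$ and $\Delta$ have the sign of $k_z$, so $0\le E\chi\Delta\le C\rho$. With $D=Z_1-Z_2$, their product is at least 4 on an interval of score differences of length $\min\{\delta\|D\|_\infty,|(\gamma-z)^TD|\}$. Hence (C4) gives constants $c_1>0$ and $0<c_2<1$ such that
$$E\chi\Delta\ge c_1\delta\ \text{ if }\rho\ge\delta,\qquad E\chi\Delta\le c_1\delta/2\ \text{ if }\rho\le c_2\delta.\tag{6.12}$$

We claim that
$$\langle b,r(z)-r(\gamma)\rangle-n(n-1)E\chi\Delta\prec h(n\rho+1)+h^2n^{-1/4}.\tag{6.13}$$
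The inner product is $\sum_{i\ne j}\chi_{ij}\Delta_{ij}+T$, where $T$ sums $\chi_{ij}\Delta_{il}$ over distinct $i,j,l$. The first sum is handled by (6.11) with $a=C\delta$.

For $T$, average over random partitions into three sets and condition on the third set $I_3$. Put $w(x)=\sum_{l\in I_3}\Delta(x,X_l)$. By (F3), $w(x)$ differs uniformly from $|I_3|E\Delta(x,X)$ by $\prec\sqrt{n\rho}+1$. The function $E\Delta(x,X)$ is $O(\rho)$ and is Lipschitz in $U$. So (6.11) applies to $\omega(x,x')=\chi(x,x')w(x)$ with
$$B\prec n\rho+1,\qquad a\prec n\delta^2+\delta(\sqrt{n\rho}+1),\qquad|E\omega|\le CB\delta^2.$$
This gives
$$T\prec(n\rho+1)(h+n^2\delta^2)+n^{5/2}\delta^2+n^{3/2}\delta(\sqrt{n\rho}+1),$$
which proves (6.13) in the stated ranges of $\delta$ and $\rho$.

Summing (6.13) over $\gamma=z+\delta e$ gives $\|b\|\le Ch$, except with superpolynomially small probability. Moreover, (6.13) holds simultaneously for all $\gamma\in\mathcal B$. To see this, use a grid of mesh $n^{-2}$. By Step 1, passing to the nearest grid point changes $\prec1$ comparisons, and so changes the inner product by $\prec h$.

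*Step 3: isolation of the maximizer.* Let
$$(\delta_1,g_1)=(n^{-3/4},n^{9/16}),\qquad(\delta_2,g_2)=(n^{-9/8},n^{3/8}).$$
The corresponding values of $h$ are $n^{5/8}$ and $n^{7/16}$. We show, for $l=1$ and then $l=2$, that with probability tending to one
$$G(\hat\gamma)-G(\gamma)>g_l\quad\text{for all }\gamma\in\mathcal B\text{ with }\|\gamma-\hat\gamma\|\ge2\delta_l.\tag{6.14}$$
The argument is a change of measure in the spirit of Chatterjee (2019).

Write $(\delta,g)=(\delta_l,g_l)$. Let $z$ range over a maximal $c_2\delta$-separated subset of $\mathcal B$. Condition on everything except $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, assuming that the bounds of Step 2 hold for all these $z$. With maxima taken within $\mathcal B$, define
$$Y_z=\max_{\|\gamma-z\|\le c_2\delta}G(\gamma)-\max_{\|\gamma-z\|\ge\delta}G(\gamma).$$
If $Y_z>0$, every maximizer over $\mathcal B$ is within $\delta$ of $z$. Thus $\sum_z\mathbb I(Y_z>0)\le C$.

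Let $B_z=\{0\le Y_z\le g\}$. When $l=2$, also require in $B_z$ that the first maximum exceed $G(\gamma)$ by at least $g_1$ whenever $\|\gamma-z\|>3\delta_1$. If (6.14) fails, and holds at the first scale when $l=2$, then some $B_z$ occurs.

Put $\eta_i=b_i/(\sigma_ih)$, so that $\|\eta\|\le C$. Shifting $\varepsilon$ by $t\eta$ shifts $W$ by $tb/h$. Let $0<t\le1$, $\|\gamma-z\|\le c_2\delta$ and $\|\gamma'-z\|\ge\delta$. By (6.12) and (6.13), the shift increases $G(\gamma)-G(\gamma')$ by at least $cth$. The only exception is $l=2$ with $\|\gamma'-z\|>3\delta_1$, where any decrease is $o(g_1)$. In both cases, $\varepsilon\in B_z$ implies $Y_z(\varepsilon+t\eta)\ge cth$.

Let $t_0=2g/(ch)$. The sets $B_z+kt_0\eta$, for $1\le k\le(t_0\log n)^{-1}$, are therefore disjoint and contained in $\{Y_z>0\}$. By the Gaussian density formula, each has probability at least
$$e^{-2}\{\Pr(B_z)-\Pr(|\langle\eta,\varepsilon\rangle|>\log n)\}.$$
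Consequently $\sum_z\Pr(B_z)\le C(g/h)\log n+o(1)\to0$. This proves (6.14).

*Step 4: deletion and selection.* Apply (F3) to slabs, and note that $\max_i|W_i|\prec1$. Deleting two patients then changes $G(\hat\gamma)-G(\gamma)$ by $\prec n\|\gamma-\hat\gamma\|+1$, uniformly in the patients and in $\gamma$.

On $\mathcal B$ this is $o(g_1)$, so (6.14) places every refit within $2\delta_1$ of $\hat\gamma$. On that smaller ball it is $o(g_2)$, so every refit is within $2\delta_2$. This is the first assertion.

A term of $\mathrm{CV}^C$ can now differ from the corresponding term of $\widehat C(\hat\gamma)$ only if $|s_z(X_i)-s_z(X_j)|\le C\delta_2$, where $z$ is a net point nearest to $\hat\gamma$. There are $\prec n^2\delta_2=n^{7/8}$ such pairs. Hence $n\{\widehat C(\hat\gamma)-\mathrm{CV}^C\}=O_p(n^{-1/9})$.

Finally, (C4) and (C5) pass to every model $\mathcal M$ containing the relevant covariates. Restricting $\zeta_n$ and $\Omega$ to its free coordinates, we obtain
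$$n\,\mathrm{CV}^C(\mathcal M)=n\widehat C(0)+\tfrac12\zeta_{n,\mathcal M}^T\Omega_{\mathcal M\mathcal M}^{-1}\zeta_{n,\mathcal M}+o_p(1).$$
The difference between the full model and a proper submodel converges in law to a nonzero positive semidefinite quadratic form in a nondegenerate normal vector. This limit is almost surely positive, which proves the last assertion. ∎
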